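# Hodge Laplacians from Vector-Valued Kernels and Their Spurious Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the Hodge Laplacian of Hodge Diffusion Maps can be improved by replacing its Gaussian kernel with an arbitrary vector-valued kernel. On a closed connected surface of Euler characteristic $\chi$, the least possible number of spurious eigenvalues is exactly $\max(\chi,0)$. In every higher dimension it is zero. Hence the sphere and the projective plane are the only such manifolds on which no kernel gives the correct spectrum. We construct optimal kernels, with a convergence rate. In dimension at least three they come from one explicit local rule, which needs no information on curvature or topology. In dimension two we prove that every local rule of first order fails on some torus.

**Mathematics Subject Classification:** 58A14, 58J50, 62R30, 65N25.

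## 1 Introduction

Spectral methods in manifold learning replace a differential operator by a matrix built from sample points. Diffusion Maps [CL06] do this for the Laplace–Beltrami operator, and Vector Diffusion Maps [SW12] for the connection Laplacian. The Hodge Laplacian is a natural next target, because the multiplicities of its zero eigenvalue are the Betti numbers.

In their work on Hodge Diffusion Maps, Almeida Gomez and Duque Franco [AD25] store a differential form by its values $u_i$ at the sample points $x_i$. They approximate its exterior derivative by

$$
(Du)_i=\Pi_{x_i}\sum_j a_{ij}\wedge(u_j-u_i), \tag{1}
$$

where $\Pi_x$ is the tangential projection and

$$
a_{ij}=\frac{x_j-x_i}{t^2}\,\frac{e^{-|x_i-x_j|^2/2t^2}}{\sum_l e^{-|x_i-x_l|^2/2t^2}} . \tag{2}
$$

They prove a pointwise error estimate for the corresponding integral operator, assemble a Hodge Laplacian from $D$ and its transpose, and test it on a torus and a sphere. A pointwise estimate does not exclude additional small eigenvalues, and we show that (2) produces unboundedly many on every densely sampled manifold. We therefore ask what the best choice of the vectors $a_{ij}$ can achieve.

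The closest convergence result is due to Lê [Lê26], who recovers the Betti numbers of uniformly sampled orientable manifolds of dimension at least three. Her operator is a second-order kernel operator with estimated curvature corrections, and it is not assembled from a discrete exterior derivative. The operator of [AD26] is also of second order. The methods of [LWZ25, LM26] place forms on simplices. To our knowledge, neither a spectrally convergent scheme of the form (1) nor an obstruction to one was known.

Our contributions are the following.

- On the sphere every consistent kernel creates at least two false harmonic 1-forms, and on the projective plane at least one (Theorem 3.1).
- These bounds are attained, and on every other manifold some kernel has no spurious eigenvalue at all (Theorem 3.2). This is the main result. It includes surfaces of higher genus and even-dimensional spheres of dimension at least four, where a dimension count rules out every scheme with $D^2=0$.
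- A local rule that works on all $d$-manifolds exists for $d\ge3$ and does not exist for $d=2$ (Theorem 3.3).

Several ideas come from elsewhere. Spurious modes of first-order difference operators are familiar as fermion doubling [NN81], and our stabilizing terms are variants of Wilson's term [Wil77]. Lee and Du [LD20] use a preferred direction to stabilize nonlocal gradients in flat space. Our construction on surfaces uses Witten's deformation [Wit82] by a vector field, as in Novikov's inequalities [Shu96].

Section 2 fixes the notation, Section 3 states the results, and Section 4 constructs the kernels. Section 5 lists the remaining questions. The technical proofs are in Appendices A–C.

## 2 Preliminaries

Throughout, $\mathcal M\subset\mathbb R^n$ is a smooth closed connected submanifold of dimension $d\ge2$, not necessarily orientable. It has real Betti numbers $b_k$ and Euler characteristic $\chi$. We fix a probability measure $\mu=q\,dVol$ with $q$ smooth and positive. Constants may depend on $\mathcal M$, on $q$ and on fixed smooth objects, but not on the sample size.

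### 2.1 Hodge Laplacians

We identify vectors with covectors and give exterior powers the determinant inner product. The orthogonal projection $\Pi_x:\bigwedge\mathbb R^n\to\bigwedge T_x\mathcal M$ respects wedge products. For a tangent vector $v$, put

$$c(v)=v\wedge{}+\iota_v,\qquad \hat c(v)=v\wedge{}-\iota_v .$$

Then $c(v)$ is symmetric, $c(v)^2=|v|^2$, and $c(v)$ anticommutes with every $\hat c(v')$.

Let $\mathbf d^*$ be the adjoint of the exterior derivative $\mathbf d$ in $L^2(\mu)$. Set $\mathcal D=\mathbf d+\mathbf d^*$ and $\Delta=\mathcal D^2$. The restriction $\Delta_k$ to $k$-forms has a kernel of dimension $b_k$, and it is the usual Hodge Laplacian when $q$ is constant. Eigenvalues $\lambda_1\le\lambda_2\le\cdots$ are listed with multiplicity.

### 2.2 Kernel exterior derivatives

We consider a sequence of $N$-point samples $X=\{x_1,\dots,x_N\}\subset\mathcal M$ whose tangent spaces are given. We assume that there are numbers $h=h_N\to0$ and Borel partitions $\mathcal M=\bigsqcup_i U_i$ with

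$$
\mu(U_i)=1/N,\qquad x_i\in U_i\subset B(x_i,h). \tag{3}
$$

For independent samples from $\mu$, condition (3) holds almost surely for large $N$ with $h=C(\log N)^{p_d}N^{-1/d}$. Here $p_2=3/4$, and $p_d=1/d$ for $d\ge3$ [GGHS20, Theorem 2].

Let $\Omega^k(X)=\bigoplus_i\bigwedge^kT_{x_i}\mathcal M$, with norm $\|u\|^2=N^{-1}\sum_i|u_i|^2$. We write $R\omega$ for the restriction of a smooth form to $X$. By (3), $\langle R\omega,R\eta\rangle\to\langle\omega,\eta\rangle$.

A *kernel* is any family of vectors $a_{ij}\in\mathbb R^n$. Formula (1) defines maps $D_k:\Omega^k(X)\to\Omega^{k+1}(X)$, and we put

$$H_k=D_k^*D_k+D_{k-1}D_{k-1}^*,\qquad A=D+D^* .$$

For $u\in\Omega^k(X)$ we have $\langle H_ku,u\rangle=\|Au\|^2$, whether or not $D^2=0$.

**Remark 2.1.** Because it uses Frobenius norms, [AD25] arrives at the matrix $(k+1)D_k^*D_k+kD_{k-1}D_{k-1}^*$. This lies between $H_k$ and $(k+1)H_k$, so the two matrices have the same number of eigenvalues tending to zero.

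**Definition 1.** A sequence of kernels is *consistent* if $\|AR\omega-R\mathcal D\omega\|\to0$ for every smooth form $\omega$. It is *of first order* if

$$\sup_N\max_i\sum_j(|a_{ij}|+|a_{ji}|)\,|x_i-x_j|<\infty .$$

Let $\mathcal N(E,\cdot)$ count the eigenvalues below $E$. The *number of spurious eigenvalues* in degree $k$ is

$$\operatorname{sp}_k=\sup_{E>0,\ E\notin\operatorname{spec}\Delta_k}\ \limsup_{N\to\infty}\big[\mathcal N(E,H_k)-\mathcal N(E,\Delta_k)\big].$$

For consistent kernels, the min–max principle gives

$$\limsup_N\lambda_j(H_k)\le\lambda_j(\Delta_k). \tag{4}$$

In that case $\operatorname{sp}_k=0$ means that $\lambda_j(H_k)\to\lambda_j(\Delta_k)$ for all $j$.

## 3 The least number of spurious eigenvalues

### 3.1 Lower bounds

The Gaussian kernel does not detect the Betti numbers. The following statement is proved in Appendix A.

**Proposition 3.1.** *Take the kernel (2), with $t\to0$ and $h=o(t^2)$. Then $\lambda_j(H_k)\to0$ for every fixed $j$ and every $0\le k\le d$.*

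On surfaces, part of this failure is independent of the kernel.

**Theorem 3.1.** *Let $d=2$, and set $\lambda_0=0$. For every sample and every kernel,*

$$\lambda_{i+j}(H_1)\le\lambda_i(H_0)+\lambda_j(H_2),\qquad 1\le i\le N,\quad 0\le j\le N. \tag{5}$$

*In particular, $H_1$ is always singular. For consistent kernels, $\lambda_{b_1+\chi}(H_1)\to0$, and therefore $\operatorname{sp}_1\ge\chi$.*

**Proof.** Define $T:\Omega^0(X)\oplus\Omega^2(X)\to\Omega^1(X)$ by $T(f,g)=D_0f+D_1^*g$. Both spaces have dimension $2N$, so $T^*T$ has the same eigenvalues as $TT^*=H_1$.

Let $f$ lie in the span of the first $i$ eigenvectors of $H_0$, and let $g$ lie in the span of the first $j$ eigenvectors of $H_2$. Then

$$\|T(f,g)\|^2\le\big(\lambda_i(H_0)^{1/2}\|f\|+\lambda_j(H_2)^{1/2}\|g\|\big)^2\le\big(\lambda_i(H_0)+\lambda_j(H_2)\big)\|(f,g)\|^2 .$$

Min–max gives (5). Since $D_01=0$, the case $(i,j)=(1,0)$ shows that $H_1$ is singular. For the last claim take $(i,j)=(b_0,b_2)$, and use (4) together with $b_0+b_2=b_1+\chi$. ∎

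Thus, with any consistent kernel, a sampled sphere has at least as many nearly harmonic 1-forms as a torus.

### 3.2 Optimal kernels

Define $s_1=\max(\chi,0)$ if $d=2$, and $s_k=0$ in all other cases. The next theorem shows that Theorem 3.1 is the only obstruction.

**Theorem 3.2.** *Assume (3) and put $t=h^{1/3}$. There are kernels of first order, vanishing for $|x_i-x_j|>2t\log(1/t)$, with the following properties.*

1. *For every smooth form $\omega$, we have $\|AR\omega-R\mathcal D\omega\|=O(t)$.*
2. *The first $b_k+s_k$ eigenvalues of $H_k$ are $O(t^2)$.*
3. *For every $k$ and every fixed $j\ge1$,*
$$\lambda_{j+s_k}(H_k)=\lambda_j(\Delta_k)+O(t).$$

*Consequently, the minimum of $\sum_k\operatorname{sp}_k$ over all consistent kernels is $2$ if $\mathcal M$ is diffeomorphic to $\mathbb S^2$, is $1$ if it is diffeomorphic to $\mathbb{RP}^2$, and is $0$ otherwise.*

The kernels are defined in Section 4, and the proof is in Appendix B. For independent samples, the error is $N^{-1/(3d)}$ up to logarithms.

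**Remark 3.1.** It is essential that (1) does not force $D^2=0$. If $D^2=0$, the nonzero spectra in even and odd degrees agree. For $E>0$ this gives

$$\sum_k(-1)^k\mathcal N(E,H_k)=N\sum_k(-1)^k\binom dk=0 .$$

The same alternating sum for $\Delta$ equals $\chi$. Hence a consistent scheme with $D^2=0$ has at least $|\chi|$ spurious eigenvalues.

### 3.3 Local rules

Formula (2) can be evaluated without knowing the manifold. We formalize this property as follows.

**Definition 2.** Fix $n$ and $d$. A *local rule* assigns a kernel to every sample, subject to two conditions for some radii $r_N\to0$:

- $a_{ij}=0$ when $|x_i-x_j|>r_N$;
- $a_{ij}$ is determined by $N$, $x_i$, $x_j$, and the sample points and tangent spaces in $B(x_i,r_N)$.

The rule *succeeds* on $(\mathcal M,q)$ if, for independent samples, its kernels are almost surely consistent, of first order, and without spurious eigenvalues.

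**Theorem 3.3.** *For $d\ge3$ there is a local rule that succeeds on every $(\mathcal M,q)$. For $d=2$ there are two smooth tori in $\mathbb R^3$, with uniform densities, such that no local rule succeeds on both.*

The proof is in Appendix C. Each of these tori has a convergent kernel of short range by Theorem 3.2, so what fails is the ability to choose such kernels from local data.

## 4 Matrix-based construction of the kernels

We group the sample into small clusters. The mean of a discrete form over each cluster carries the form being approximated. A few further modes of the cluster serve as auxiliary fields. We write down an operator on these fields and then convert it into vectors $a_{ij}$. In this section $t=h^{1/3}$ and $N$ is large.

### 4.1 Clusters

Fix $K$ with $(K-1)^2>4\cdot3^n$ and $K>1$, and divide $\mathbb R^n$ into half-open cubes of side $Kh$. Call a cube *rich* if it contains at least four sample points. By (3), the number of sample points in $B(x_i,Kh)$ is at least

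$$\frac{\mu(B(x_i,(K-1)h))}{\mu(B(x_i,h))}=(K-1)^d+o(1).$$

Hence one of the $3^n$ cubes around $x_i$ is rich. Assign $x_i$ to its own cube if that is rich, and otherwise to the lexicographically first rich neighbor. This partitions $X$ into *clusters* $Q$ of diameter $O(h)$ with $|Q|\ge4$.

Order each cluster lexicographically and call its first point $y_Q$ its center. Define $\varphi_0=1$. At the $l$-th point of $Q$, define

$$\varphi_\alpha=\sqrt2\cos\big(\pi\alpha(l-\tfrac12)/|Q|\big),\qquad\alpha=1,2,3 .$$

These four functions are orthonormal for the uniform probability on each $Q$.

Put $\widehat Q=\bigcup_{x_i\in Q}U_i$. Choose an orthonormal basis $e_1,\dots,e_d$ of $T_{y_Q}\mathcal M$ and extend it to $\widehat Q$ by radial parallel transport. The bases of different clusters need not be related.

### 4.2 Model operators

Let

$$G=e^{-t^2\Delta/2},\qquad L=I-G .$$

The model operator $\mathsf D$ acts on tuples $u=(u_0,\dots,u_r)$ of $L^2$ forms on $\mathcal M$. We write $\mathsf A=\mathsf D+\mathsf D^*$.

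**Dimension $d\ge3$.** Take $r=3$, and let $\alpha^+$ be the cyclic successor of $\alpha$ in $\{1,2,3\}$. Define

$$
\begin{aligned}
(\mathsf Du)_0&=\mathbf dGu_0+t^{-1}\sum_{\alpha=1}^3L(e_{\alpha^+}\wedge u_\alpha),\\
(\mathsf Du)_\alpha&=t^{-1}\big(e_\alpha\wedge u_\alpha+e_{\alpha^+}\wedge Lu_0\big),\qquad\alpha=1,2,3 .
\end{aligned} \tag{6}
$$

**Dimension $d=2$.** Take $r=1$. Fix points $o_1\ne o_2$ and a small $\varepsilon>0$. For $l\le5$, let $B_l^i$ be the geodesic disc of radius $l\varepsilon$ about $o_i$, and put $B_l=B^1_l\cup B^2_l$. Choose the following smooth objects:

- vector fields $v_1,v_2$ with $|v_i|=1$ outside $B_1^i$;
- a map $\nu:\mathcal M\to\mathbb S^1\subset\mathbb R^2$, equal to $(0,1)$ on $B_5^1$ and to $(1,0)$ on $B_5^2$;
- a function $\theta$, equal to $0$ on $B_2$ and to $1$ outside $B_3$.

Define symmetric matrices, indexed by $\{0,1\}$, by

$$V=v_1\,\nu\nu^T+v_2\,(I-\nu\nu^T),\qquad\Theta=\operatorname{diag}(1,\theta^2).$$

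The entries of $V$ are vector fields. On $B_5^i$ the matrix $V$ is diagonal, with $V_{11}=v_i$ and $|V_{00}|=1$. Applying $c$ entrywise, we obtain

$$\Theta V=V\Theta,\qquad c(V)^2\Theta=\Theta . \tag{7}$$

Next we extend $V_{11}|_{B_5}$ to a smooth vector field $w_0$ on $\mathcal M$. Its total index in $B_5$ is $2\chi$, so the remaining zeros must have total index $-\chi$. By Hopf's converse to the Poincaré–Hopf theorem, this is the only restriction. We may therefore choose $w_0$ with exactly $|\chi|$ zeros outside $B_5$, each with linear part

$$W=\begin{pmatrix}1&0\\0&-1\end{pmatrix}\ \text{ if }\chi>0,\qquad W=\begin{pmatrix}0&-1\\1&0\end{pmatrix}\ \text{ if }\chi<0 \tag{8}$$

in normal coordinates.

Let $w=e_1$ on the sets $\widehat Q$ that meet $B_1$, and $w=w_0$ elsewhere. Then $|w|=1$ on $B_5$, and $w=w_0$ outside $B_2$. With $\sigma=t^{-1/5}$, define

$$\mathsf Du=\Theta\big(\mathbf dGu+t^{-1}V\wedge Lu\big)+\sigma\,(0,\,w\wedge u_1). \tag{9}$$

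We have $L\eta=O(t^2)$ for every smooth $\eta$. Both models therefore satisfy, for smooth $\omega$,

$$\mathsf D(1,0,\dots,0)=0,\qquad\mathsf A(\omega,0,\dots,0)=(\mathcal D\omega,0,\dots,0)+O(t). \tag{10}$$

### 4.3 Implementation of the algorithm

Let $g(x,y)=e^{-|x-y|^2/2t^2}$ if $|x-y|\le t\log(1/t)$, and $g(x,y)=0$ otherwise. Define

$$\rho(x)=\sum_jg(x,x_j),\qquad m(x)=\frac1{t^2\rho(x)}\sum_jg(x,x_j)\,\Pi_x(x_j-x),$$

$$\kappa(x,y)=\frac{g(x,y)}{\sqrt{\rho(x)\rho(y)}},\qquad\kappa'(x,y)=\kappa(x,y)\Big(\frac{\Pi_x(y-x)}{t^2}-\frac{m(x)}2\Big).$$

**Algorithm 1.**

1. Form the clusters, their centers and bases, and the functions $\varphi_\alpha$.
2. For clusters $Q,Q'$, turn each entry $\mathsf D_{\alpha\beta}$ into a vector $k_{\alpha\beta}(Q,Q')$ by the substitutions
$$I\mapsto\delta_{QQ'}/|Q|,\qquad G\mapsto\kappa(y_Q,y_{Q'}),\qquad\mathbf dG\mapsto\kappa'(y_Q,y_{Q'}).$$
Evaluate coefficients on the left of these operators at $y_Q$, and those on the right at $y_{Q'}$.
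3. For $x_i\in Q$ and $x_j\in Q'$, set
$$P_{ij}=\delta_{ij}-\frac{\delta_{QQ'}}{|Q|}\sum_{\alpha=0}^r\varphi_\alpha(x_i)\varphi_\alpha(x_j)$$
and return
$$a_{ij}=\sum_{\alpha,\beta=0}^r\varphi_\alpha(x_i)\varphi_\beta(x_j)\,k_{\alpha\beta}(Q,Q')+t^{-1}P_{ij}\,e_1(y_Q). \tag{11}$$

For $d\ge3$, put $\ell=\delta_{QQ'}/|Q|-\kappa(y_Q,y_{Q'})$. The nonzero vectors in step 2 are

$$k_{00}=\kappa'(y_Q,y_{Q'}),\quad k_{0\alpha}=\frac\ell t\,e_{\alpha^+}(y_{Q'}),\quad k_{\alpha0}=\frac\ell t\,e_{\alpha^+}(y_Q),\quad k_{\alpha\alpha}=\frac{\delta_{QQ'}}{t|Q|}\,e_\alpha(y_Q).$$

In this case the algorithm uses only the sample, its tangent spaces and $h$.

## 5 Conclusions and future directions

With a suitable kernel, formula (1) recovers the Hodge spectrum of every closed connected manifold of dimension at least two, except the sphere and the projective plane. On those two surfaces the best kernels add exactly two and one vanishing eigenvalues, respectively. Dimension two is also the only one of these dimensions in which no universal local rule exists.

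These results concern the bottom of the spectrum, where the cohomology lies. They do not describe the largest eigenvalues, which are used in the embedding of [AD25]. We have not optimized the rate $h^{1/3}$. On surfaces our kernels use vector fields chosen on $\mathcal M$, and it would be useful to compute them from the sample by a global procedure.

## A Gaussian kernels and the heat operator

Write $\gamma(x,y)=t^{-d}e^{-|x-y|^2/(Ct^2)}$, where $C$ may grow from line to line. With this convention $|x-y|\gamma=O(t)\gamma$. By Schur's test, an integral operator with kernel $O(\epsilon)(\gamma+1)$ has norm $O(\epsilon)$ on both $L^2$ and $L^\infty$.

**Lemma A.1.** *Suppose $t\to0$ and $h=o(t)$. Uniformly in $x$, we have $N^{-1}\sum_j\gamma(x,x_j)=O(1)$ and*

$$\rho(x)=N(2\pi t^2)^{d/2}q(x)\big(1+O(t^2+h/t)\big),\qquad m(x)=\nabla\log q(x)+O(t+h/t^2).$$

*The same holds if $g$ is not truncated.*

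**Proof.** Truncation changes $t^{-d}g$ by $O(t^{10})\gamma$, so we may ignore it. By (3), a sample average is an integral against $\mu$ in which each point has moved by at most $h$. This gives the first claim.

Such a move changes $t^{-d}g$ by $O(h/t)\gamma$, and it changes $t^{-d-2}g\,\Pi_x(y-x)$ by $O(h/t^2)\gamma$. It remains to compute the two integrals. For $y=\exp_xv$ we have

$$|y-x|^2=|v|^2+O(|v|^4),\qquad\Pi_x(y-x)=v+O(|v|^3),$$

and $d\mu=(q(x)+\nabla q(x)\cdot v+O(|v|^2))\,dv$. The Gaussian moments then give

$$\int g\,d\mu=(2\pi t^2)^{d/2}\big(q+O(t^2)\big),\qquad t^{-2}\int g\,\Pi_x(y-x)\,d\mu=(2\pi t^2)^{d/2}\big(\nabla q+O(t)\big).\qquad∎$$

**Proof of Proposition 3.1.** Let $u\in\Omega^k(X)$ be a unit vector supported at one point $x_i$. From (1) and its adjoint,

$$\|Au\|^2\le|m(x_i)|^2+\sum_l\big(|a_{il}|^2+|a_{li}|^2\big),$$

where $m$ is formed without truncation. By Lemma A.1, the sum is $O(N^{-1}t^{-d-2})$. This tends to zero, because $N^{-1}=O(h^d)=o(t^{2d})$ and $d\ge2$.

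Take one such vector at each of the $j$ sample points closest to a maximum of $q$. At these points $m(x_i)\to0$. The trace of the form $\|Au\|^2$ on the span of these vectors tends to zero, and it bounds $\lambda_j(H_k)$. ∎

For a scalar or $\mathbb R^n$-valued function $f(x,y)$, write

$$\operatorname{Op}(f)u(x)=\Pi_x\int f(x,y)\wedge u(y)\,d\mu(y).$$

Put

$$p(x,y)=(2\pi t^2)^{-d/2}\big(q(x)q(y)\big)^{-1/2}e^{-|x-y|^2/2t^2}.$$

**Lemma A.2.** *On both $L^2$ and $L^\infty$,*

$$G=\operatorname{Op}(p)+O(t^2),\qquad\mathbf dG=\operatorname{Op}(\nabla_xp)+O(t).$$

**Proof.** The operator $q^{1/2}\Delta q^{-1/2}$ is a Witten Laplacian, so it equals $\nabla^*\nabla$ plus an endomorphism. We use the heat kernel expansion for such operators [BGV92, Theorems 2.26 and 2.30]. With $\varrho$ the geodesic distance, it states that the heat kernel at time $t^2/2$ agrees in $C^1$, to any prescribed order in $t$, with a finite sum

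$$(2\pi t^2)^{-d/2}e^{-\varrho^2/2t^2}\sum_it^{2i}\Phi_i(x,y).$$

The $\Phi_i$ are smooth and supported near the diagonal, and $\Phi_0$ is parallel transport up to $O(\varrho^2)$.

On $\bigwedge T_y\mathcal M$, the projection $\Pi_x$ is also parallel transport up to $O(\varrho^2)$. Moreover, $\varrho^2-|x-y|^2=O(\varrho^4)$. These differences are smooth near the diagonal, so one differentiation loses only one power of $\varrho$. Hence the kernel of $G$ with respect to $\mu$ is $p\,\Pi_x+F$, where

$$|F|+t|\nabla_xF|=O(t^2)(\gamma+1).$$

For a constant $\xi\in\bigwedge\mathbb R^n$, the form $x\mapsto\Pi_x\xi$ is closed. Thus $\mathbf d\operatorname{Op}(p)=\operatorname{Op}(\nabla_xp)$, and both claims follow. ∎

**Lemma A.3.** *Let $f$, $v$ and $B$ be a smooth function, vector field and bundle endomorphism. Put $S=(I+t\Delta)^{-1}$. The following estimates hold on $L^2$.*

1. $[L,B]=O(t)$.
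2. *The operators $[\mathbf dG,f]$, $[\mathbf d^*G,f]$ and $\mathcal DG\,c(v)+c(v)\,\mathcal DG$ are $O(1)$.*
3. $SL=O(t)$ *and* $[S,B]=O(t^{1/2})$.
4. $\|z-SGz\|^2\le Ct^{1/2}\big(\|\mathcal DSGz\|^2+t^{-1}\langle Lz,z\rangle\big)$.

**Proof.** Let $\tau_{xy}$ denote parallel transport from $y$ to $x$, cut off away from the diagonal. By the previous proof, $G$ has kernel $p\,\tau_{xy}$ up to an operator of norm $O(t)$. Up to terms of order zero, $\mathcal D=\sum_i\hat c(e_i)\nabla_{e_i}$. So $\mathcal DG$ has kernel $\hat c(\nabla_xp)\tau_{xy}$ up to an operator of norm $O(1)$.

Moving a smooth coefficient from $y$ to $x$ produces a factor $O(|x-y|)$. Together with Lemma A.2 and the anticommutation of $c$ and $\hat c$, this proves 1 and 2.

The spectral theorem gives $\|SL\|\le t/2$. Next, $[S,B]=-tS[\Delta,B]S$. Here $[\Delta,B]$ has order one, and $\|S\|_{L^2\to H^1}=O(t^{-1/2})$. This proves 3.

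It suffices to check 4 on an eigenspace of $\Delta$, where $SG$ acts by $s=e^{-t^2\lambda/2}/(1+t\lambda)$. If $\lambda\le t^{-3/2}$, then $1/s-1\le Ct\lambda$, so $(1-s)^2\le Ct^{1/2}\lambda s^2$. If $\lambda>t^{-3/2}$, then $1\le Ct^{-1/2}(1-e^{-t^2\lambda/2})$. ∎

## B Proof of Theorem 3.2

We first prove a compactness property of the model operators, and then transfer it to the kernel (11). Throughout this appendix $h=t^3$, and estimates for forms are in $L^2$.

### B.1 Compactness for the model operators

**Lemma B.1.** *For each $k$ and each large $N$, there are $s_k$ linear functionals on tuples of $k$-forms with the following property. Suppose a sequence of tuples $u$ of $k$-forms is annihilated by these functionals and satisfies $\|u\|+\|\mathsf Au\|=O(1)$ as $N\to\infty$. Then a subsequence converges in norm to a tuple $(\omega,0,\dots,0)$.*

**Proof for $d\ge3$.** From (6),

$$(\mathsf Au)_0=\mathcal DGu_0+t^{-1}\sum_\alpha Lc(e_{\alpha^+})u_\alpha,\qquad t\,c(e_\alpha)(\mathsf Au)_\alpha=u_\alpha+c(e_\alpha)c(e_{\alpha^+})Lu_0 .$$

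In the second identity, the components of degrees $k+2$ and $k-2$ are

$$e_\alpha\wedge e_{\alpha^+}\wedge Lu_0\qquad\text{and}\qquad\iota_{e_\alpha}\iota_{e_{\alpha^+}}Lu_0 .$$

For every $\xi\in\bigwedge T_x\mathcal M$ we have

$$\sum_{\alpha=1}^3\big(|e_\alpha\wedge e_{\alpha^+}\wedge\xi|^2+|\iota_{e_\alpha}\iota_{e_{\alpha^+}}\xi|^2\big)\ge|\xi|^2 .$$

Indeed, this quadratic form is diagonal in the basis $e_I$. For each multi-index $I$, two of the numbers $1,2,3$ lie both in $I$ or both outside $I$, and that pair contributes $1$. This is the step that needs three dimensions.

It follows that $Lu_0=O(t)$. The second identity then gives $u_\alpha=O(t)$ for $\alpha\ge1$, and the first gives $\mathcal DGu_0=O(1)$. Thus $Gu_0$ is bounded in $H^1$ and $u_0-Gu_0\to0$. Rellich's theorem concludes the proof. ∎

**Proof for $d=2$.** Put $z=\Theta u$. By (7), (9) and parts 1 and 2 of Lemma A.3,

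$$\mathcal DGz+t^{-1}c(V)Lz+\sigma\,(0,c(w)u_1)=O(1). \tag{12}$$

*Step 1: compactness of $u_0$.* Pair (12) with $c(V)z$. The first term contributes $O(1)$ by the anticommutator bound. The second contributes $t^{-1}\langle Lz,z\rangle$ by (7). Hence

$$t^{-1}\langle Lz,z\rangle=O(\sigma).$$

Now apply $S$ to (12), and put $Z=SGz$. Since $Sc(V)L=SLc(V)+O(t)=O(t)$, we obtain

$$\mathcal DZ_0=O(1),\qquad\mathcal DZ_1+\sigma Sc(w)u_1=O(1). \tag{13}$$

Part 4 of Lemma A.3 gives $\|z-Z\|^2=O(t^{1/2}\sigma^2)\to0$. Since $Z_0$ is bounded in $H^1$, a subsequence of $u_0=z_0$ converges. It remains to show that $u_1\to0$.

*Step 2: $u_1\to0$ on $B_4$.* On $B_5$ the matrix $V$ is diagonal and $V_{11}=w_0$. After commuting $\theta^2$ to the left, the last component of (12) reads

$$\theta^2\mathcal DGu_1+t^{-1}\theta^2c(w_0)Lu_1+\sigma c(w)u_1=O(1)\quad\text{in }L^2(B_5).$$

Let $\psi$ be smooth, supported in $B_5$, and equal to $1$ on $B_4$. Pair the last equation with $\psi^2c(w)u_1$. Wherever $\theta\psi\ne0$, the field $w=w_0$ has unit length. The first term therefore contributes

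$$\langle\mathcal DGu_1,c(\theta^2\psi^2w_0)u_1\rangle=O(1).$$

The second contributes $t^{-1}\langle L\theta\psi u_1,\theta\psi u_1\rangle+O(1)$, which is bounded below. The third contributes $\sigma\|\psi u_1\|^2$. Hence $\|\psi u_1\|^2=O(1/\sigma)$.

*Step 3: reduction to a differential operator.* Let $\zeta$ be smooth, equal to $0$ on $B_3$ and to $1$ outside $B_4$. Put $Y=\zeta Z_1$, which is a smooth $k$-form. Since $\zeta u_1=\zeta z_1$, Steps 1 and 2 give $u_1-Y\to0$. By part 3 of Lemma A.3,

$$\zeta Sc(w)u_1=Sc(\zeta w_0)z_1+O(t^{1/2})=c(w_0)Y+O(t^{1/2}).$$

Multiply the second equation in (13) by $\zeta$ and use $\sigma t^{1/2}\to0$. This gives

$$(\mathcal D+\sigma c(w_0))Y=O(1). \tag{14}$$

*Step 4: the zeros of $w_0$.* The anticommutator of $\mathcal D$ and $c(w_0)$ has order zero. Taking the squared norm of (14) and using Gårding's inequality, we get

$$\|\nabla Y\|^2+\sigma^2\big\||w_0|Y\big\|^2=O(\sigma).$$

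Recall that $Y$ vanishes on $B_3$ and that the zeros (8) are nondegenerate. For fixed $a\ge1$ and large $N$, the squared norm of $Y$ at distance more than $a\sigma^{-1/2}$ from these zeros is therefore $O(a^{-2})$. If $\chi=0$ there are no such zeros, and $Y\to0$.

At each zero, use normal coordinates and rescale the coefficients of $Y$ by

$$\widetilde Y(\xi)=\sigma^{-1/2}Y(\sigma^{-1/2}\xi).$$

A subsequence converges, strongly in $L^2_{loc}$ and weakly in $H^1_{loc}$, to a $k$-form $Y_\infty\in H^1(\mathbb R^2)$ with $|\xi|Y_\infty\in L^2$. By the concentration estimate, it suffices to show that $Y_\infty=0$.

Dividing (14) by $\sigma^{1/2}$ and passing to the limit gives $(\mathcal D_{\mathbb R^2}+c(W\xi))Y_\infty=0$. Take the squared norm and integrate by parts:

$$0=\|\nabla Y_\infty\|^2+\big\||\xi|Y_\infty\big\|^2+\langle\Gamma Y_\infty,Y_\infty\rangle,\qquad\Gamma=\sum_{i=1}^2\hat c(\partial_i)\,c(W\partial_i).$$

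The first two terms are the energy of the harmonic oscillator. Their sum is at least $2\|Y_\infty\|^2$, with equality only if $Y_\infty$ is $e^{-|\xi|^2/2}$ times a constant form.

- If $\chi<0$, then $\Gamma=2(d\xi_1\wedge d\xi_2\wedge{}-\iota_{\partial_1}\iota_{\partial_2})$. This changes the degree, so $\langle\Gamma Y_\infty,Y_\infty\rangle=0$ and $Y_\infty=0$.
- If $\chi>0$, then $\Gamma$ vanishes in degrees $0$ and $2$, equals $2$ on $d\xi_1$, and equals $-2$ on $d\xi_2$. So $Y_\infty=0$ unless $k=1$, in which case $Y_\infty$ is a multiple of $e^{-|\xi|^2/2}d\xi_2$.

In the last case we define one functional at each of the $\chi$ zeros. It restricts $u_1$ to a fixed coordinate disc, rescales it as above, and pairs the result with $e^{-|\xi|^2/2}d\xi_2$. These functionals are uniformly bounded, and $u_1-Y\to0$. If they annihilate $u$, then $Y_\infty$ is orthogonal to this Gaussian form, and so $Y_\infty=0$. ∎

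### B.2 Comparison with the matrix

Identify all tangent spaces over $\widehat Q$ with $T_{y_Q}\mathcal M$ by radial parallel transport. In ambient coordinates, this changes a unit multivector by $O(h)$. With this identification, let $P$ act on discrete forms by the matrix $P_{ij}$, and define

$$(Ju)_\alpha=\frac1{|Q|}\sum_{x_j\in Q}\varphi_\alpha(x_j)\,u_j\quad\text{on }\widehat Q,\qquad0\le\alpha\le r .$$

The range $\mathcal E$ of $J$ consists of the tuples that are constant on each $\widehat Q$. Since $\mu(\widehat Q)=|Q|/N$, the map $J$ is a partial isometry with $J^*J=I-P$. Thus, for discrete $u$ and smooth $\omega$,

$$\|u\|^2=\|Ju\|^2+\|Pu\|^2,\qquad JR\omega=(\omega,0,\dots,0)+O(h),\qquad PR\omega=O(h). \tag{15}$$

**Lemma B.2.** *The kernel (11) is of first order and vanishes for $|x_i-x_j|>2t\log(1/t)$. In operator norm,*

$$JA=\mathsf AJ+O(t),\qquad PA=t^{-1}c(e_1)P+O(t).$$

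**Proof.** The support property follows from the definition of $g$. By Lemma A.1,

$$|a_{ij}|\le Ct^{-1}\big(\gamma(x_i,x_j)/N+\delta_{QQ'}/|Q|+\delta_{ij}\big).$$

This gives the first-order property. It also shows that the row and column sums of $|a_{ij}|$ are $O(1/t)$.

We modify $\mathsf D$ in three steps.

1. Replace $G$ by $\operatorname{Op}(p)$ and $\mathbf dG$ by $\operatorname{Op}(\nabla_xp)$. By Lemma A.2, this costs $O(t)$.
2. Freeze all coefficients, integral kernels and projections at the centers of the clusters. The functions $t^{-1}p$ and $\nabla_xp$ change by $O(h/t^2)\gamma$. The fields and projections change by $O(h)$, and they multiply operators of norm $O(1/t)$. This costs $O(h/t^2)=O(t)$.
3. Replace $p$ by $N\kappa$ and $\nabla_xp$ by $N\kappa'$. We have $\nabla_xp=p\,\big(t^{-2}\Pi_x(y-x)-\frac12\nabla\log q(x)\big)$. Lemma A.1 therefore gives $N\kappa=p+O(t^2)\gamma$ and $N\kappa'=\nabla_xp+O(t)\gamma$. This again costs $O(t)$.

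The resulting operator $\mathsf D'$ satisfies $\mathsf D'=\mathsf D+O(t)$ on $L^2$ and on $L^\infty$. Both $\mathsf D'$ and its adjoint preserve $\mathcal E$. Put

$$D'=J^*\mathsf D'J+t^{-1}e_1\wedge P .$$

Then

$$J(D'+D'^*)=(\mathsf D'+\mathsf D'^*)J,\qquad P(D'+D'^*)=t^{-1}c(e_1)P .$$

It remains to show that $D=D'+O(t)$. Under our identifications, (11) says that

$$(D'u)_i=\Pi_{y_Q}\sum_ja_{ij}\wedge u_j\qquad\text{for }x_i\in Q .$$

Undoing the identifications and replacing $\Pi_{y_Q}$ by $\Pi_{x_i}$ costs $O(h/t)$, by Schur's test. The result differs from (1) by exterior multiplication with $\Pi_{x_i}\sum_ja_{ij}=(D'1)_i+O(h/t)$. This vector is $O(t)$ uniformly in $i$, by the first identity in (10) and the $L^\infty$ estimate for $\mathsf D'-\mathsf D$. ∎

**Proof of Theorem 3.2.** Since $\|\mathsf A\|=O(1/t)$, formulas (10) and (15) and Lemma B.2 give

$$J(AR\omega-R\mathcal D\omega)=O(t),\qquad P(AR\omega-R\mathcal D\omega)=O(t).$$

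This proves property 1. Applying it to harmonic forms shows that the first $b_k$ eigenvalues of $H_k$ are $O(t^2)$. If $d=2$, inequality (5) then gives $\lambda_{b_1+\chi}(H_1)=O(t^2)$. This proves property 2.

Next we show that

$$\liminf_N\lambda_{j+s_k}(H_k)\ge\lambda_j(\Delta_k). \tag{16}$$

Suppose $\lambda_{j+s_k}(H_k)\le E$ along a subsequence. In the span of the first $j+s_k$ eigenvectors, choose orthonormal vectors $u^1,\dots,u^j$ such that every $Ju^i$ is annihilated by the functionals of Lemma B.1. For $u$ in their span, Lemma B.2 gives

$$\|Pu\|=O(t)\|u\|,\qquad\|\mathsf AJu\|\le(\sqrt E+O(t))\|u\| .$$

By Lemma B.1, along a further subsequence $Ju^i\to(\omega^i,0,\dots,0)$ for each $i$. The forms $\omega^i$ are orthonormal by (15).

Let $\omega$ be a linear combination of the $\omega^i$, and let $u$ be the same combination of the $u^i$. For every smooth $\eta$, formula (10) gives

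$$|\langle\omega,\mathcal D\eta\rangle|=\lim|\langle\mathsf AJu,(\eta,0,\dots,0)\rangle|\le\sqrt E\,\|\omega\|\,\|\eta\| .$$

Thus $\omega\in H^1$ and $\|\mathcal D\omega\|^2\le E\|\omega\|^2$. Min–max gives $\lambda_j(\Delta_k)\le E$, which proves (16).

To obtain the rate, let $\lambda>0$ be an eigenvalue of $\Delta_k$ of multiplicity $l$. Let

$$T:\Omega^k(X)\to\Omega^{k-1}(X)\oplus\Omega^{k+1}(X)$$

be the restriction of $A$, so that $H_k=T^*T$. The positive eigenvalues of the symmetric operator $(u,v)\mapsto(T^*v,Tu)$ are the square roots of those of $H_k$.

As $\omega$ ranges over the $\lambda$-eigenspace, the vectors $(R\omega,\lambda^{-1/2}R\mathcal D\omega)$ form an $l$-dimensional space. By property 1, the symmetric operator equals $\sqrt\lambda+O(t)$ on this space. Hence $H_k$ has at least $l$ eigenvalues within $O(t)$ of $\lambda$.

Fix $E>0$ outside the spectrum of $\Delta_k$. Together with property 2, we have located $\mathcal N(E,\Delta_k)+s_k$ eigenvalues of $H_k$ below $E$. By (16) there are no others for large $N$. This proves property 3.

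The final assertion follows from Theorem 3.1, since $\mathbb S^2$ and $\mathbb{RP}^2$ are the only closed connected surfaces with $\chi>0$. ∎

## C Proof of Theorem 3.3

For $d\ge3$, run Algorithm 1 with $h=N^{-1/d}\log N$, choosing each basis as a fixed function of the tangent space. Set an entry to zero if the clusters it needs cannot be formed. For large $N$, each entry depends only on the data within distance $3t\log(1/t)$ of $x_i$, so this is a local rule. For every $(\mathcal M,q)$, condition (3) holds almost surely for large $N$. The rule therefore succeeds by Theorem 3.2.

Now let $d=2$, and let $z$ be the height function on $\mathbb R^3$. Obtain a smooth torus $\mathcal M_\pm$ from the unit sphere by replacing the cap $\{\pm z>1/2\}$ with a one-holed torus of the same area in the same half-space. Suppose that a local rule succeeds on both tori.

Take independent uniform points on $\mathbb S^2$. Replacing each point of the cap by an independent uniform point of the new piece gives an independent uniform sample of $\mathcal M_\pm$. We fix an outcome for which the conclusions of Definition 2 hold on both tori.

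Choose a smooth partition of unity $\psi_++\psi_-=1$ on $\mathbb S^2$, with $\psi_\pm$ supported in $\{\pm z<1/4\}$. By locality, for large $N$ the operator $A$ acts identically on $\mathbb S^2$ and on $\mathcal M_\pm$ on forms supported in $\{\pm z<1/4\}$. Consequently the kernels on $\mathbb S^2$ are consistent and of first order. The first-order property and Schur's test give $[A,\psi_\pm]=O(1)$.

By Theorem 3.1, there is a discrete 1-form $u_N$ on $\mathbb S^2$ with $\|u_N\|=1$ and $Au_N=0$. Since $b_1(\mathbb S^2)=0$, every smooth 1-form $\omega$ on the sphere equals $\mathcal D\eta$ for some smooth $\eta$. Hence

$$\langle u_N,R\omega\rangle=\langle Au_N,R\eta\rangle+o(1)\to0 .$$

For one of the two signs, $\|\psi_\pm u_N\|\ge1/2$ along a subsequence. Regard $v_N=\psi_\pm u_N/\|\psi_\pm u_N\|$ as a discrete form on $\mathcal M_\pm$. The commutator bound gives $\|Av_N\|^2\le E_0$ for some constant $E_0$. Moreover, $\langle v_N,R\omega\rangle\to0$ for every smooth 1-form $\omega$ on $\mathcal M_\pm$. Using consistency twice, we also get

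$$\langle Av_N,AR\omega\rangle=\langle v_N,R\Delta\omega\rangle+o(1)\to0 .$$

Fix $E>E_0$ outside the spectrum of $\Delta_1$ on $\mathcal M_\pm$. Consider the span of $v_N$ and the sampled eigenforms with eigenvalues below $E$. For large $N$ in the subsequence, this space has dimension $\mathcal N(E,\Delta_1)+1$, and the Rayleigh quotient of $H_1$ on it is less than $E$. Thus $\operatorname{sp}_1\ge1$ on $\mathcal M_\pm$, a contradiction. ∎
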